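# An All-or-Nothing Law for the Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

We determine which rare events can be simulated efficiently, for all distributions of $n$ independent inputs, by importance sampling from a product distribution. The answer depends on a combinatorial parameter of the event, its *recombination number*. Fix $n$. If this number is bounded on a class of events, then both the cross-entropy solution and variance minimization need only a power of $\log(1/\alpha)$ samples to estimate a probability $\alpha$. If it is unbounded, then for some events and inputs every product distribution needs order $1/\alpha$ samples, as crude Monte Carlo does. Upper tails of all monotone and all convex performance functions fall in the first case. We also give finite-sample error bounds, assuming independent pilot samples and exact one-dimensional integration. In particular, if the zero-variance distribution is at most $B$ times the pilot distribution, a sequential version of the cross-entropy update has cost polynomial in $n$, $B$, $\log(1/\alpha)$, the inverse relative error, and a second parameter, the *width* of the event. For a flow line, the width is at most the number of machines.

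*Key words:* cross entropy; importance sampling; rare events; distribution-free bounds

---

## 1. Introduction

Risk and reliability studies often require the value of a small probability

$$\alpha := P_f(Z\in A), \tag{1}$$

where $Z=(Z_1,\dots,Z_n)$ has distribution $f=f_1\times\cdots\times f_n$. Typically $A=\{\mathcal M\ge a\}$ for some performance function $\mathcal M$. Importance sampling (IS) draws independent points $Z^1,\dots,Z^N$ from another distribution $g$ and returns

$$\widehat\alpha_N(g):=\frac1N\sum_{j=1}^N I_A(Z^j)\,\frac{df}{dg}(Z^j). \tag{2}$$

The choice $g^*:=f(\cdot\mid A)$ has zero variance, but its likelihood ratio involves $\alpha$. The cross-entropy (CE) method of Rubinstein (1999) replaces $g^*$ with the member of a tractable family that minimizes the Kullback–Leibler divergence $\mathcal D(g^*,g)$.

Homem-de-Mello (2007) took that family to consist of all product distributions. He showed that the minimizer $\bar g$ is the product of the marginals of $g^*$, and he proposed an update that estimates those marginals without a parametric model. The resulting method can be applied to arbitrary input distributions. His paper closes with two questions: when do cross entropy and variance minimization agree, and what can be guaranteed with a finite sample?

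A more basic question underlies both. For which events does the method *work* for arbitrary input distributions? In this paper we give a necessary and sufficient condition, for independent inputs and fixed $n$.

The condition involves no probabilities. Given a list of failure scenarios, form a new scenario by taking each input from a different member of the list. The *recombination number* $\kappa(A)$ is the shortest list length at which some such scenario must again be a failure.

Our contributions are as follows.

(i) For fixed $n$, the worst-case sample size of product-form IS is determined by $\kappa(A)$, up to a polynomial and a power of $\log(1/\alpha)$ (Theorems 1 and 2). For a class of events this yields a dichotomy. Either $\mathcal D(g^*,\bar g)\le((n-1)^2+o(1))\log\log(1/\alpha)$ uniformly, or the divergence reaches $\log(1/\alpha)-O(1)$, its value for crude Monte Carlo. The constant $(n-1)^2$ is optimal.

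(ii) Cross entropy and variance minimization succeed, each by its own criterion, on exactly the same classes (Corollary 1). Their solutions can nevertheless behave very differently. On these classes the CE estimator has polylogarithmic relative moments of every order below $n/(n-1)$, and that threshold cannot be raised.

(iii) We bound the error when the sampler is learned from independent pilot points using exact one-dimensional integrals. Theorem 3 treats the product form, with pilots from $g^*$. Theorem 4 treats a sequential form, with pilots from any $\rho$ such that $g^*\le B\rho$. Its bound is polynomial in $n$, $B$ and the width of the event.

### 1.1. Literature Review

Efficiency results for the CE method mostly concern specific models. Chan et al. (2011) compare the parametric CE and variance-minimizing solutions in several examples. The work closest to ours is Botev et al. (2016), who prove that the exact $\bar g$ is logarithmically efficient for sums of i.i.d. light-tailed, Weibull or Pareto variables. They control the variance of $\bar g$, which Example 3 below shows to be impossible in our generality. Chan and Kroese (2012) and Botev et al. (2016) learn the sampler from pilot points drawn approximately from $g^*$; we analyze the update of the latter paper. For high-dimensional Gaussian settings, see Beh et al. (2023) and the preprint arXiv:2612.24016. Chatterjee and Diaconis (2018) relate $\mathcal D(g^*,g)$ to the required sample size, and we use their truncation idea.

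Hazard-rate twisting (Juneja and Shahabuddin 2002, Huang and Shahabuddin 2004) builds good product distributions by pushing ordered inputs toward their tails. Our characterization assumes no order on the inputs. We are not aware of an earlier use of the recombination number.

The width in Section 3 is known under other names. It is a one-sided form of the star number, for which Hanneke and Yang (2015) prove a dichotomy in active learning, and it is the non-redundancy studied by Brakensiek and Guruswami (2025). Our sequential algorithm uses the mixture weights of Veach and Guibas (1995) and is related to sensitivity sampling (Langberg and Schulman 2010). Its analysis combines peeling, as in Nagamochi and Ibaraki (1992), with a leave-one-out argument, as in Gärtner and Welzl (2001).

Passing samples through a recursion also underlies the approximation schemes of Arenas et al. (2021) for automata and of Feng and Guo (2023) for acyclic networks; see also Feng et al. (2026). Those schemes need no pilots, but they must be given the automaton or network. De et al. (2015) learn conditional distributions from positive examples for halfspaces and DNF formulas.

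## 2. Deciding Whether a Good Product Form Exists

### 2.1. The Recombination Number

Throughout, $n\ge2$, the inputs are independent and take values in standard Borel spaces, $A$ is measurable, and $\alpha>0$. We write $\mathbb E_*$ for expectation under $g^*$, $[m]:=\{1,\dots,m\}$, and

$$\lambda:=1+\log(1/\alpha).$$

The letter $C$ denotes constants that depend only on $n$; any further dependence appears as a subscript. If $g$ does not dominate $f$, the ratio in (2) is the density of the absolutely continuous part of $f$.

The $i$th marginal $\bar g_i$ of $g^*$ has density

$$r_i(x)=P_f(Z\in A\mid Z_i=x)/\alpha$$

with respect to $f_i$. The product $\bar g=\bar g_1\times\cdots\times\bar g_n$ is CE-optimal, because every product distribution $g$ satisfies

$$\mathcal D(g^*,g)=\mathcal D(g^*,\bar g)+\sum_i\mathcal D(\bar g_i,g_i).$$

One term of the estimator $\widehat\alpha_N(\bar g)$, divided by $\alpha$, equals

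$$W(z):=\frac{I_A(z)}{\alpha\prod_i r_i(z_i)}.$$

Thus $\mathcal D(g^*,\bar g)=\mathbb E_*\log W$ and $\mathbb E_{\bar g}W^{1+s}=\mathbb E_*W^s$.

The optimal value of the variance-minimization problem, expressed as a relative second moment, is

$$V:=\inf_g\ \mathbb E_*\!\left[\frac{dg^*}{dg}\right],$$

where $g$ ranges over product distributions that dominate $g^*$. Jensen's inequality and the choice $g=f$ give

$$e^{\mathcal D(g^*,\bar g)}\le V\le1/\alpha. \tag{3}$$

For points $z^1,\dots,z^k$ and an index vector $\mathbf j\in[k]^n$, put $z[\mathbf j]:=(z_1^{j_1},\dots,z_n^{j_n})$.

**Definition 1** *The recombination number $\kappa(A)$ is the smallest $k\ge n$ with the following property: for all $z^1,\dots,z^k\in A$, with repetitions allowed, there is a vector $\mathbf j\in[k]^n$ with distinct entries such that $z[\mathbf j]\in A$. If there is no such $k$, then $\kappa(A)=\infty$.*

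A box has $\kappa=n$. The band $\{|z_1-z_2|\le1\}\subset\mathbb R^2$ has $\kappa=\infty$, as the points $(2j,2j)$ show. Section 4 gives further examples.

**Theorem 1** *Suppose $k:=\kappa(A)<\infty$. Then the following hold for every product distribution $f$ with $\alpha>0$.*

*(a) $\bar g(A)\ge k^{-n}$.*

*(b) For $0<s<1/(n-1)$,*
$$\mathbb E_{\bar g}W^{1+s}\le C_s\big(k^n\lambda^{n(n-1)}\big)^s.$$

*(c) $\mathcal D(g^*,\bar g)\le(n-1)^2\log\lambda+n\log k+(n-1)\log\log(3k\lambda)+C$.*

*(d) $V\le Ck^n\lambda^{n(n+1)}$.*

To state the converse, say that *product forms fail at sample size $N$* if $P(\widehat\alpha_N(g)\ge\alpha/2)\le1/4$ for every product distribution $g$.

**Theorem 2**

*(a) If $\kappa(A)>k\ge n$, then there is a finitely supported product distribution $f$ such that $\alpha\ge k^{-C}$ and product forms fail at every sample size $N\le k/C$.*

*(b) Let $\mathcal A$ be a class of events with $\sup_{A\in\mathcal A}\kappa(A)=\infty$, and let $0<\alpha_0\le n^{-2n}$. Then there are $A\in\mathcal A$ and a finitely supported product distribution $f$ such that $\alpha_0\le\alpha\le C\alpha_0$,*

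$$\bar g(A)\le C\alpha,\qquad \mathcal D(g^*,\bar g)\ge\log(1/\alpha)-C,\qquad V\ge\frac1{C\alpha},$$

*and product forms fail at every sample size $N\le1/(C\alpha)$.*

**Corollary 1** *Fix $n$ and a class $\mathcal A$. The following statements are equivalent. Bounds and limits are uniform over $A\in\mathcal A$ and all product distributions $f$ with $\alpha>0$, and limits are taken as $\alpha\to0$.*

1. *$\kappa$ is bounded on $\mathcal A$.*
2. *$\bar g(A)$ is bounded away from zero.*
3. *$\mathcal D(g^*,\bar g)=O(\log\log(1/\alpha))$.*
4. *$\log(1/\alpha)-\mathcal D(g^*,\bar g)\to\infty$.*
5. *$V$ is bounded by a polynomial in $\log(1/\alpha)$.*
6. *$\alpha V\to0$.*

**Proof.** If statement 1 holds, Theorem 1 gives the other five. If it fails, Theorem 2(b) contradicts each of them. ■

Statement 6 asks only that the gain over crude Monte Carlo tend to infinity, however slowly. By the corollary, this already forces logarithmic efficiency.

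### 2.2. Bounds for the Cross-Entropy Solution

In this subsection and the next, $k=\kappa(A)<\infty$.

**Lemma 1** *If $\rho$ is a probability measure with $\rho(A)=1$ and marginals $\rho_i$, then $(\rho_1\times\cdots\times\rho_n)(A)\ge k^{-n}$.*

**Proof.** Draw $Z^1,\dots,Z^k$ independently from $\rho$. For each $\mathbf j$ with distinct entries, $Z[\mathbf j]$ has distribution $\rho_1\times\cdots\times\rho_n$. There are at most $k^n$ such vectors, and almost surely at least one of them gives a point of $A$. ■

A sampler that hits $A$ often may still miss most of its probability. To rule this out, we apply Lemma 1 separately on boxes where the marginal densities are nearly constant.

Let $A'\subset A$ satisfy $f(A')\ge e^{-L}$, and let $\rho=f(\cdot\mid A')$. Write $p_i=d\rho_i/df_i\le e^L$. For $\ell\in\mathbb Z^n$, define the *cell*

$$Q_\ell:=\{z:\lfloor\log p_i(z_i)\rfloor=\ell_i\text{ for all }i\},\qquad q_\ell:=\rho(Q_\ell).$$

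The cells are disjoint boxes, and $\sum_\ell q_\ell=1$.

**Lemma 2** *For every $z\in Q_\ell$,*

$$f(A\cap Q_\ell)\prod_i p_i(z_i)\ \ge\ \Big(\frac{q_\ell}{ek}\Big)^n. \tag{4}$$

*Moreover, for $0<\beta<1$,*

$$\sum_\ell q_\ell^{1-\beta}\le6\Big(L+1+\frac{2n\beta}{1-\beta}\Big)^{n\beta}. \tag{5}$$

**Proof.** For (4), we may assume $q_\ell>0$. The $i$th marginal of $\rho(\cdot\mid Q_\ell)$ is carried by the $i$th side of $Q_\ell$. Its density at a point $x$ of that side is at most $p_i(x)/q_\ell\le e\,p_i(z_i)/q_\ell$. The product of these marginals therefore gives $A$ a mass of at most

$$f(A\cap Q_\ell)\,(e/q_\ell)^n\prod_ip_i(z_i).$$

By Lemma 1 this mass is at least $k^{-n}$, which proves (4).

For (5), regard $\ell$ as a random vector under $\rho$. We have $\ell_i\le L$. Also, for $j\ge1$,

$$\rho(\ell_i=-j)\le e^{1-j}, \tag{6}$$

because $p_i<e^{1-j}$ on this event. Let $\ell_i^-$ denote the negative part of $\ell_i$, and put $b_\ell:=\exp(-\sum_i\ell_i^-/(2n))$. By convexity and (6),

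$$\sum_\ell \frac{q_\ell}{b_\ell}\le\frac1n\sum_i\mathbb E_\rho e^{\ell_i^-/2}\le1+\sum_{j\ge1}e^{1-j/2}<6.$$

Summing a geometric series in each coordinate, over vectors with all $\ell_i\le L$, gives

$$\sum_\ell b_\ell^{(1-\beta)/\beta}\le\Big(L+1+\frac{2n\beta}{1-\beta}\Big)^n.$$

Now apply Hölder's inequality to $\sum_\ell(q_\ell/b_\ell)^{1-\beta}b_\ell^{1-\beta}$. ■

**Proof of Theorem 1(a)–(c).** Part (a) is Lemma 1 with $\rho=g^*$.

Next take $A'=A$ and $L=\log(1/\alpha)$. Then $p_i=r_i$ and $f(A\cap Q_\ell)=\alpha q_\ell$. For cells of positive mass, (4) becomes

$$W\le(ek)^n\,q_\ell^{-(n-1)}\quad\text{on }Q_\ell. \tag{7}$$

Hence $\mathbb E_*W^s\le(ek)^{ns}\sum_\ell q_\ell^{1-(n-1)s}$. Part (b) follows from (5) with $\beta=(n-1)s$.

For (c), write $\mathcal D=\mathcal D(g^*,\bar g)$. Part (b) with $s=1/(2n-2)$ and Jensen's inequality give the preliminary bound $\mathcal D\le C\log(3k\lambda)$. Let $H$ denote Shannon entropy under $g^*$. Taking logarithms and expectations in (7), we obtain

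$$\mathcal D\le n\log(ek)+(n-1)H(\ell),\qquad H(\ell)\le\sum_{i<n}H(\ell_i)+H\Big(\sum_{i\le n}\ell_i\Big). \tag{8}$$

An integer random variable $X$ with $\mathbb E|X|\le b$ has $H(X)\le1+\log(1+2b)$. This follows by comparison with the distribution proportional to $e^{-|x|/b}$. By (6), $\mathbb E_*|\ell_i|\le3\lambda$, so $H(\ell_i)\le\log\lambda+C$.

For the last term in (8), note that

$$\Big|\sum_i\ell_i-\lfloor L\rfloor\Big|\le|\log W|+n+1.$$

Since $\mathbb E_*(\log W)^-\le\mathbb E_*(1/W)\le1$, we have $\mathbb E_*|\log W|\le\mathcal D+2$. The preliminary bound then yields $H(\sum_i\ell_i)\le\log\log(3k\lambda)+C$. Substituting into (8) proves (c). ■

### 2.3. Bounds for Variance Minimization

The variance under $\bar g$ can be spoiled by a small part of $A$. We repair this by solving the CE problem again on that part, and repeating.

**Proof of Theorem 1(d).** Put $L=2\log(1/\alpha)$, $q:=[144(L+1+2n)^n]^{-1}$ and $A_0:=A$.

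Suppose $f(A_j)>\alpha^2$. Apply Lemma 2 with $A'=A_j$, and denote the marginal densities by $p_i^{j}$. By (5) with $\beta=1/2$, the cells with $q_\ell\le q$ have total conditional mass at most $q^{1/2}\sum_\ell q_\ell^{1/2}\le1/2$.

Obtain $A_{j+1}$ from $A_j$ by deleting all cells with $q_\ell>q$. Then $f(A_{j+1})\le f(A_j)/2$. Moreover, (4) and $f(A\cap Q_\ell)\le\alpha$ give

$$\frac1{\prod_ip_i^j(z_i)}\le\alpha\,(ek/q)^n\qquad\text{for }z\in A_j\setminus A_{j+1}.$$

After $T\le\lceil\log_2(1/\alpha)\rceil$ steps we reach $f(A_T)\le\alpha^2$. Let $g_i$ have density

$$\frac{1+\sum_{j<T}p_i^j}{T+1}$$

with respect to $f_i$. The density of $g=g_1\times\cdots\times g_n$ is at least $(T+1)^{-n}$, and it is at least $(T+1)^{-n}\prod_ip_i^j$ for each $j<T$. Splitting $A$ into $A_T$ and the sets $A_j\setminus A_{j+1}$, we conclude that

$$V\le\frac1{\alpha^2}\int_A\frac{df}{dg}\,df\le(T+1)^n\big[(ek/q)^n+1\big]\le Ck^n\lambda^{n(n+1)}.\qquad■$$

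### 2.4. Lower Bounds

Both parts of Theorem 2 use inputs of the following kind. Take $z^1,\dots,z^m\in A$ and put

$$\mathcal J:=\{\mathbf j\in[m]^n:z[\mathbf j]\in A\}.$$

Let $\xi_1,\dots,\xi_n$ be independent random indices, each with full support in $[m]$. Let $f$ be the distribution of $z[\xi]$. This is a finitely supported product distribution, and $\alpha=P(\xi\in\mathcal J)$.

**Lemma 3** *Suppose that, for all $i$ and all $R\subset[m]$,*

$$P(\xi_i\in R\mid\xi\in\mathcal J)\le\frac{b|R|}{m}+\frac1{32n}.$$

*Then product forms fail at every sample size $N\le m^n/\big(8(32nb)^n|\mathcal J|\big)$.*

**Proof.** Fix a product distribution $g$. Sampled points outside the support of $f$ contribute nothing to (2). To each sampled coordinate that lies in the support of $f_i$, attach an index drawn from the conditional distribution of $\xi_i$ given the value of that coordinate. Let $\tilde g_i(j)$ be the probability that coordinate $i$ receives index $j$. Then $\sum_j\tilde g_i(j)\le1$, and a point with indices $\mathbf j$ has likelihood ratio $\prod_iP(\xi_i=j_i)/\tilde g_i(j_i)$.

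Put $t=32nb$ and

$$\mathcal J':=\{\mathbf j\in\mathcal J:\tilde g_i(j_i)\le t/m\text{ for all }i\}.$$

For each $i$, at most $m/t$ indices have $\tilde g_i(j)>t/m$. The hypothesis therefore gives $P(\xi\notin\mathcal J'\mid\xi\in\mathcal J)\le1/16$. The contribution to (2) of points with indices outside $\mathcal J'$ thus has mean at most $\alpha/16$. By Markov's inequality, it reaches $\alpha/2$ with probability at most $1/8$.

The probability that some sampled point has its indices in $\mathcal J'$ is at most $N|\mathcal J|(t/m)^n\le1/8$. Adding the two probabilities proves the lemma. ■

**Proof of Theorem 2(a).** Choose $z^1,\dots,z^k\in A$ so that every vector in $\mathcal J$ has a repeated entry. Then $|\mathcal J|/k^n\le n^2/k$, and $\mathcal J$ contains all constant vectors. We choose the distribution of $\xi$ to make its conditional marginals nearly uniform.

Let $\Phi=32n^2\log k$, and minimize

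$$F(\phi):=\log\sum_{\mathbf j\in\mathcal J}e^{\sum_i\phi_i(j_i)}-\frac1k\sum_{i,j}\phi_i(j)$$

over $\phi\in[0,\Phi]^{n\times k}$. Keeping only the constant vectors in the first sum and using Jensen's inequality shows that $F\ge0$.

At a minimizer, let $P(\xi_i=j)$ be proportional to $e^{\phi_i(j)}$. Let $\pi$ be the distribution of $\xi$ given $\xi\in\mathcal J$. The derivative of $F$ with respect to $\phi_i(j)$ is $\pi_i(j)-1/k$. Hence $\phi_i(j)=0$ where $\pi_i(j)>1/k$, and $\phi_i(j)=\Phi$ where $\pi_i(j)<1/k$. If $\delta_i$ denotes the total variation distance between $\pi_i$ and the uniform distribution, then

$$0\le F(\phi)=H(\pi)+\sum_{i,j}\phi_i(j)\big(\pi_i(j)-1/k\big)=H(\pi)-\Phi\sum_i\delta_i.$$

Since $H(\pi)\le n\log k$, each $\delta_i$ is at most $1/(32n)$. Lemma 3 now applies with $b=1$. Finally, $\alpha\ge(e^{-\Phi}/k)^n\ge k^{-C}$. ■

For part (b) we use the theorem of Ramsey (1930): given $n$, a number of colors and a target size, every coloring of the $n$-element subsets of a sufficiently large finite set is constant on the $n$-element subsets of some set of the target size.

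**Proof of Theorem 2(b).** For arbitrarily large $K$, there are $A\in\mathcal A$ and $z^1,\dots,z^K\in A$ such that $z[\mathbf j]\notin A$ whenever $\mathbf j$ has distinct entries. Color each set $\{l_1<\dots<l_n\}\subset[K]$ by the collection of maps $\tau:[n]\to[n]$ for which $z[(l_{\tau(1)},\dots,l_{\tau(n)})]\in A$.

Put $m_0=\lceil1/\alpha_0\rceil$. For large $K$ there is a monochromatic set of size $m_0+n$. Relabel its first $m_0$ elements as $1,\dots,m_0$.

For $\mathbf j\in[m_0]^n$, whether $z[\mathbf j]\in A$ now depends only on the order type of $\mathbf j$, that is, on the equalities and inequalities among its entries. To see this, complete the set of entries of $\mathbf j$ to an $n$-element set using the $n$ remaining elements, all of which are larger. The map $\tau$ that produces $\mathbf j$ is then determined by the order type.

Let $d$ be the largest number of distinct entries in an order type that gives points of $A$. Then $1\le d\le n-1$.

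For $n\le m\le m_0$, keep the first $m$ points and let $\xi$ be uniform on $[m]^n$. An order type with $d$ distinct entries is realized by $\binom md\ge n^{-n}m^d$ vectors. At most $n^nm^d$ vectors have $d$ or fewer distinct entries, and at most $n^nm^{d-1}$ of these have a prescribed $i$th entry. Consequently,

$$n^{-n}m^{d-n}\le\alpha\le n^nm^{d-n},\qquad P(\xi_i=j\mid\xi\in\mathcal J)\le \frac{n^{2n}}m. \tag{9}$$

Take the largest $m$ with $n^{-n}m^{d-n}\ge\alpha_0$. It lies between $n$ and $m_0$, and it gives $\alpha_0\le\alpha\le2^nn^{2n}\alpha_0$.

The second bound in (9) says that $r_i\le n^{2n}$. Hence $\bar g(A)\le C\alpha$, and $W\ge1/(C\alpha)$ almost surely under $g^*$. This proves the bound on $\mathcal D(g^*,\bar g)$, and (3) gives the bound on $V$. The last claim is Lemma 3 with $b=n^{2n}$, since $|\mathcal J|/m^n=\alpha$. ■

## 3. Estimation from Finite Samples

We now turn to samplers that are learned from data. The procedures below access $A$ through membership tests and *line integrals*. A line integral fixes all coordinates except the $i$th, returns

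$$\sigma_i(z):=f_i\{x:(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n)\in A\},$$

and allows sampling from $f_i$ conditioned on that set. Step 5 of the algorithm in Homem-de-Mello (2007) works with the same one-dimensional sections. If an input has finitely many values, a line integral costs one evaluation of $\mathcal M$ per value. If $\mathcal M$ is monotone, it amounts to locating the endpoint of a half-line.

### 3.1. The Product-Form Update

Given pilot points $X^1,\dots,X^m$, define

$$\widehat r_i(x):=\frac1m\sum_{j=1}^m\frac{I_A(X^j_1,\dots,X^j_{i-1},x,X^j_{i+1},\dots,X^j_n)}{\sigma_i(X^j)}. \tag{10}$$

Let $\widehat g$ be the product distribution with density $\prod_i\widehat r_i$ relative to $f$. This is the form of the update used by Botev et al. (2016).

**Theorem 3** *Suppose $k=\kappa(A)<\infty$, the pilot points are i.i.d. from $g^*$, and $0<\varepsilon<1$. If $m,N\ge C_\varepsilon k^n\lambda^{n(n-1)}$, then*

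$$\mathbb E\,|\widehat\alpha_N(\widehat g)-\alpha|\le\varepsilon\alpha.$$

**Proof.** Put $\eta=\varepsilon/(100n)$. By Theorem 1(b) and Markov's inequality, $g^*(W>T)\le\eta$ for some $T\le C_\varepsilon k^n\lambda^{n(n-1)}$.

Let $g^*_{-i}$ be the marginal of $g^*$ on the coordinates other than $i$. Then $Y_i:=I_A/(r_i\sigma_i)$ is the density of $g^*$ relative to $\bar g_i\times g^*_{-i}$. On $A$, the ratio $W/Y_i$ is the density of $g^*_{-i}$ relative to $\prod_{j\ne i}\bar g_j$. That ratio is therefore below $\eta$ with $g^*$-probability at most $\eta$. It follows that $g^*(Y_i>T/\eta)\le2\eta$.

Put $Y_i':=Y_iI_{\{Y_i\le T/\eta\}}$. For $\bar g_i$-almost every $x$, the variable $Y_i(x,X^1_{-i})$ has mean one. By Markov's inequality, $Y_i'(x,X^1_{-i})$ has mean at least $3/4$ for all $x$ outside a set of $\bar g_i$-measure $8\eta$. Its variance is at most $T/\eta$.

The ratio $\widehat r_i(x)/r_i(x)$ is the average of the variables $Y_i(x,X^j_{-i})$. For $x$ outside the exceptional set and $m\ge T/\eta^2$, Chebyshev's inequality shows that this ratio is below $1/2$ with probability at most $16\eta$. Thus the random set

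$$G:=\{z\in A:W(z)\le T,\ \widehat r_i(z_i)\ge r_i(z_i)/2\text{ for all }i\}$$

satisfies $\mathbb E\,g^*(G^c)\le(24n+1)\eta\le\varepsilon/4$.

Now condition on the pilots. The part of $\widehat\alpha_N(\widehat g)/\alpha$ that comes from $G$ has mean $g^*(G)$ and variance at most $2^nT/N$. The rest is nonnegative and has mean at most $g^*(G^c)$. The expected relative error is therefore at most $(2^nT/N)^{1/2}+\varepsilon/2$, and it suffices to take $N\ge2^{n+2}T/\varepsilon^2$. ■

### 3.2. A Sequential Algorithm

The bounds so far grow rapidly with $n$. Section 4.3 shows that product forms cannot avoid exponential growth. We therefore change (10) in one essential respect: when input $i$ is drawn, the first $i-1$ coordinates of each stored scenario are replaced by the values already drawn. The stored scenarios then serve as weighted guesses about the remaining inputs.

For $0\le t\le n$, split $z$ into a *prefix* $u=z_{\le t}$ and a *suffix* $v=z_{>t}$. Put $A_u:=\{v:(u,v)\in A\}$.

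**Definition 2** *The width $w(A)$ is the supremum of the integers $w$ for which there are a cut $t\in[n-1]$ and points $z^1,\dots,z^w\in A$ such that $(z^j_{\le t},z^l_{>t})\notin A$ for all $j\ne l$.*

The width depends on the order of the inputs, but not on their distributions.

The algorithm below builds finitely supported measures $\mu_t$ on suffixes. It uses pilot points from a distribution $\rho$, whose density need not be known.

**Algorithm 1:**

1. *Let $\mu_n$ be the unit mass on the empty suffix, and set $t:=n-1$.*
2. *Put $\nu_t:=f_{t+1}\times\mu_{t+1}$. If $t=0$, stop and return $\widehat\alpha:=\nu_0(A)$.*
3. *Draw $N$ new independent pilot points from $\rho$, and let $u^1,\dots,u^N$ be their prefixes of length $t$. Put $D_j:=A_{u^j}$, and let $D_0$ be the whole suffix space. Discard every $j$ with $\nu_t(D_j)=0$.*
4. *For each remaining $j\ge0$, independently draw $v^j$ from the normalized restriction of $\nu_t$ to $D_j$.*
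5. *With sums over the remaining $j$, define*
$$\psi(v):=\sum_j\frac{I_{D_j}(v)}{\nu_t(D_j)},\qquad\mu_t:=\sum_j\frac{\delta_{v^j}}{\psi(v^j)}.$$
6. *Decrease $t$ by one and go to step 2.*

Each $\mu_t$ has at most $N+1$ atoms. The algorithm therefore uses $(n-1)N$ pilot points and $O(nN^2)$ line integrals and membership tests.

It also defines a sampler $\widetilde g$. Given the prefix $u$ of length $t-1$, this sampler draws the next input from

$$\widetilde g_t(dx\mid u):=\frac{\mu_t(A_{(u,x)})}{\nu_{t-1}(A_u)}\,f_t(dx). \tag{11}$$

If the denominator vanishes, it uses $f_t$.

### 3.3. Convergence

**Theorem 4** *The estimator $\widehat\alpha$ is unbiased for every pilot distribution $\rho$. Suppose in addition that $w=w(A)<\infty$, $g^*\le B\rho$ and $N\ge2$. Put*

$$\varepsilon_N:=6\sqrt{\frac{B\,w\,\lceil\log_2(N/\alpha)\rceil}{N}}.$$

*Then*

$$\mathbb E\,|\widehat\alpha-\alpha|\le(n-1)\,\varepsilon_N\,\alpha,\qquad\mathbb E\,d_{TV}(\widetilde g,g^*)\le\binom n2\varepsilon_N.$$

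Thus $N$ of order $n^2Bw\lambda/\varepsilon^2$, up to a logarithmic factor, gives expected relative error $\varepsilon$. The constants are absolute. The width enters the proof only through the next lemma.

**Lemma 4** *Consider a finite list of nonempty sets $A_u$, all at the same cut. For each $j\ge1$, at most $wj$ members of the list contain a point that lies in fewer than $j$ other members.*

**Proof.** Choose a minimal sublist with the same union as the whole list. Each of its members $A_u$ contains a point $v$ that lies in no other member of the sublist. The pairs $(u,v)$ satisfy the condition in Definition 2, so the sublist has at most $w$ members.

Remove this sublist and repeat, for $j$ rounds in all. At most $wj$ members are removed. Every point of a surviving member lies in at least one member removed in each round. ■

**Proof of Theorem 4.** *Unbiasedness.* Condition on $\nu_t$ and on the pilots used at cut $t$. The set $D_0$ ensures that $\psi>0$ everywhere. For every measurable set $D$ of suffixes,

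$$\mathbb E\,\mu_t(D)=\sum_j\int_{D\cap D_j}\frac{d\nu_t}{\nu_t(D_j)\psi}=\nu_t(D),\qquad\operatorname{Var}\mu_t(D)\le\int_D\frac{d\nu_t}{\psi}. \tag{12}$$

By induction, the unconditional mean of $\nu_t$ is $f_{>t}:=f_{t+1}\times\cdots\times f_n$. In particular, $\widehat\alpha$ is unbiased, and the total mass $|\nu_t|$ has mean one.

*Propagation of errors.* Let $h_t(u):=f_{>t}(A_u)$. Under $g^*$, the prefix of length $t$ has density $h_t/\alpha$ relative to $f_{\le t}:=f_1\times\cdots\times f_t$. Define

$$E_t:=\mathbb E\int|\mu_t(A_u)-h_t(u)|\,f_{\le t}(du),$$

so that $E_n=0$. Integrating over coordinate $t+1$ gives

$$\mathbb E\int|\nu_t(A_u)-h_t(u)|\,f_{\le t}(du)\le E_{t+1},\qquad 0\le t<n. \tag{13}$$

We will show that

$$E_t\le E_{t+1}+\varepsilon_N\alpha,\qquad1\le t<n. \tag{14}$$

*The error at one prefix.* Put $\Lambda=\lceil\log_2(N/\alpha)\rceil$. For $l=0,\dots,\Lambda-1$, say that a prefix $u$ has *class* $l$ if

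$$2^{-l-1}<\nu_t(A_u)/|\nu_t|\le2^{-l}.$$

If $u$ has a class, its *depth* $d(u)$ is the largest integer $d$ such that $\nu_t$-almost every point of $A_u$ lies in $A_{u^j}$ for at least $d$ pilots $u^j$ of the same class.

Keep the conditioning used in (12). Write $X=\mu_t(A_u)$, $x=\nu_t(A_u)$ and $h=h_t(u)$. If $u$ has no class, then $x\le\alpha|\nu_t|/N$, and so

$$\mathbb E|X-h|\le|x-h|+2\alpha|\nu_t|/N. \tag{15}$$

If $u$ has a class and depth $d$, then $\psi\ge d/(2x)$ almost everywhere on $A_u$. For $d\ge1$, (12) gives $\operatorname{Var}X\le2x^2/d$. We always have $\mathbb E|X-x|\le2x$. Together these bounds give $\mathbb E|X-x|\le2x/\sqrt{d+1}$ for all $d\ge0$. Since $X$ is nonnegative with mean $x$,

$$\mathbb E|X-h|\le\mathbb E\Big|X-\frac hxX\Big|+\frac hx\,\mathbb E|X-x|\le|x-h|+\frac{2h}{\sqrt{d+1}}. \tag{16}$$

Let $U$ be the prefix of an independent draw from $g^*$. Integrating (15) and (16) over $u$, removing the conditioning, and using (13), we obtain

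$$E_t\le E_{t+1}+\frac{2\alpha}N+2\alpha\,\mathbb E\big[(d(U)+1)^{-1/2};\ U\text{ has a class}\big]. \tag{17}$$

*Most prefixes have large depth.* Suppose first that $U$ is drawn from $\rho$ instead. Given $\nu_t$, the prefixes $U,u^1,\dots,u^N$ are then exchangeable. Compute the depth of each relative to the other $N$. By Lemma 4, applied within each class, at most $wj\Lambda$ of them have a class and depth below $j$. Hence $U$ has these two properties with probability at most $wj\Lambda/(N+1)$.

Drawing $U$ from $g^*$ multiplies this bound by at most $B$. With $c:=Bw\Lambda/N$, we therefore have

$$P(U\text{ has a class},\ d(U)+1\le y)\le cy\qquad\text{for all }y>0.$$

The expectation in (17) is thus at most $\int_0^\infty\min(1,c/y^2)\,dy=2\sqrt c$. Since $1/N\le\sqrt c$ and $\varepsilon_N=6\sqrt c$, this proves (14).

*Conclusion.* It follows that $E_t\le(n-t)\varepsilon_N\alpha$. Taking $t=0$ in (13) gives the first bound of the theorem.

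For the second, let $p$ and $p'$ be nonnegative integrable functions with $\|p\|_1>0$. Their normalizations are within total variation distance $\|p-p'\|_1/\|p\|_1$. If $p'=0$, this bound equals one and holds for any replacement distribution. Apply it to $p(x)=h_t(u,x)$ and $p'(x)=\mu_t(A_{(u,x)})$, for which $\|p\|_1=h_{t-1}(u)$. Coupling $g^*$ and $\widetilde g$ one coordinate at a time gives

$$\mathbb E\,d_{TV}(\widetilde g,g^*)\le\sum_{t=1}^nE_t/\alpha\le\binom n2\varepsilon_N.\qquad■$$

### 3.4. Discussion

The pilots in Theorem 4 need not come from $g^*$. They may come from $f(\cdot\mid\mathcal M\ge\gamma)$ for a lower level $\gamma$, in which case $B=P_f(\mathcal M\ge\gamma)/\alpha$. They may also have the correct distribution within each failure mode but the wrong weights across modes. In that case $B$ is the largest factor by which a mode is underweighted, and the algorithm corrects the weights without identifying the modes.

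Some information about the location of $A$ is necessary. Let $f$ be uniform on the unit torus, and let $A$ be a randomly translated cube of volume $\alpha$. Then $\kappa(A)=n$ and $w(A)=1$. However, a given coordinate line meets $A$ with probability only $\alpha^{(n-1)/n}$. Without pilots, order $\alpha^{-(n-1)/n}$ line integrals or membership tests are needed just to distinguish $A$ from the empty set. Bounds on $\kappa$ and $w$ alone therefore cannot guarantee the success of a multi-stage scheme started from $f$, and we make no such claim.

## 4. Examples

### 4.1. Monotone and Convex Models

Call a function $\mathcal M$ on a product of subsets of $\mathbb R$ *separately quasiconvex* if, along every coordinate line, its value at a point between two others is at most the larger of its values at those two. Monotone, convex and multilinear functions all have this property. Longest and shortest path lengths and maximum flows are examples.

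**Proposition 1** *Let $\mathcal M$ be measurable and separately quasiconvex, and let $A=\{\mathcal M\ge a\}$. Then $\kappa(A)\le2n^2$. Moreover, for every product distribution $f$ with $\alpha>0$,*

$$\mathcal D(g^*,\bar g)\le(n-1)\log(2e\lambda).$$

**Proof.** For each $z\in A$ and each coordinate, either every increase or every decrease of that coordinate keeps the point in $A$.

Take $2n^2$ points of $A$. In each coordinate, mark the $n-1$ lowest and the $n-1$ highest, breaking ties by index. Some point $z$ is never marked. For each $i$, at least $n$ members of the list have $i$th coordinate at least $z_i$, and at least $n$ have it at most $z_i$. We can therefore replace the coordinates of $z$ one at a time, each time moving in a direction that stays in $A$ and using a member not used before. This proves $\kappa(A)\le2n^2$.

Next put $\tau_i(x):=\min\{P_f(Z_i\le x),P_f(Z_i\ge x)\}$. Then $\sigma_i(z)\ge\tau_i(z_i)$ on $A$, and $f_i(\tau_i\le y)\le2y$ for all $y>0$. Hence

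$$c_i:=\int\frac{df_i}{\max(\tau_i,\alpha)}\le1+\int_1^{1/\alpha}\frac{2\,dy}y\le2\lambda.$$

Under $g^*$, the mutual information between $Z_i$ and the other coordinates is at most the mean divergence of the conditional distribution of $Z_i$ from any fixed distribution. Use the distribution with density $1/(c_i\max(\tau_i,\alpha))$ relative to $f_i$. The mutual information is then at most

$$\log c_i+\mathbb E_*\log\frac{\max(\tau_i,\alpha)}{\sigma_i}\le\log c_i+\mathbb E_*\frac{\alpha}{\sigma_i}\le\log(2e\lambda).$$

By the chain rule, $\mathcal D(g^*,\bar g)$ is the sum over $i=2,\dots,n$ of the mutual information between $Z_i$ and $(Z_1,\dots,Z_{i-1})$. Each term obeys the same bound. ■

The pigeonhole principle gives $\kappa(A\cup A')\le\kappa(A)+\kappa(A')$, so unions of boundedly many such events are also covered by Theorem 1. Intersections need not be, as the band in Section 2.1 shows. In particular, complements of convex sets satisfy the conditions of Corollary 1, whereas convex sets do not.

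### 4.2. Sharpness of the Bounds

**Example 1 (the constant $(n-1)^2$ in Theorem 1(c)).** Let $\Sigma$ be the set of vectors of $n$ nonnegative integers with sum $T$. Its size $m$ is of order $T^{n-1}$. Each input takes values in $\Sigma\cup\{*\}$. Define the *level* of $z\in\Sigma^n$ as $\sum_i(z_i)_i$. Let $A$ consist of the diagonal points $(s,\dots,s)$ with $s\in\Sigma$, which have level $T$, together with all points of $\Sigma^n$ of higher level.

We claim that $\kappa(A)\le n+1$. Take $n+1$ points of $A$. The average level of $z[\mathbf j]$, over all $\mathbf j$ with distinct entries, equals the average level of the points, which is at least $T$. If some such $z[\mathbf j]$ has level above $T$, we are done. Otherwise all have level $T$, and all the points are diagonal. Exchanging one entry of $\mathbf j$ for the unused index shows that $(z_i^j)_i$ does not depend on $j$. The points therefore coincide, and the claim follows.

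Put $\eta=m^{-n}$ and $f_i(s)=\eta^{1+s_i}$, with the remaining mass on $*$. Each diagonal point has probability $\eta^{n+T}$, and the rest of $A$ has total probability at most $\eta^{n+T}$. So each diagonal point has $g^*$-mass at least $1/(m+1)$, while $\bar g_i(s)\le2/m$. It follows that $W\ge m^{n-1}/2^{n+1}$ on a set of $g^*$-mass at least $m/(m+1)$. Since $\mathbb E_*(\log W)^-\le1$ and $\lambda=O(T\log T)$, as $T\to\infty$ we obtain

$$\mathcal D(g^*,\bar g)\ge(n-1)\log m-C\ge\big((n-1)^2-o(1)\big)\log\lambda.$$

**Example 2 (the constant $n-1$ in Proposition 1).** Let $P_f(Z_i\ge x)=2^{-x}$ for $x=0,1,\dots$. Let $A$ be the union of the $T$ upper orthants with corners

$$(j,\dots,j,(n-1)(T-j)),\qquad j\in[T].$$

This is an increasing event. Each orthant has probability $p=2^{-(n-1)T}$, and its corner has probability $2^{-n}p$. Hence $2^{-n}Tp\le\alpha\le Tp$ and $\lambda\le nT$.

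The corners differ in every coordinate, so summing a geometric series gives $\bar g_i(x)\le p/\alpha\le2^n/T$. Put $Y=\sum_iZ_i-(n-1)T$. On $A$ we have $Y\ge0$ and $g^*(Z)\ge2^{-n-Y}/T$. Also, $\mathbb E_*Y\le nTp/\alpha\le n2^n$. Therefore

$$\mathcal D(g^*,\bar g)\ge(n-1)\log T-C\ge(n-1)\log\lambda-C.$$

**Example 3 (the moment threshold in Theorem 1(b)).** Let $Z_1,\dots,Z_{n-1}$ be Bernoulli$(p)$ with $0<p<1$, and let $Z_n$ be Bernoulli$(\eta)$. Put

$$A=\{z_1=\dots=z_{n-1}=1\}\cup\{z_n=1\}.$$

This is a longest-path event in a network with two parallel routes. At $z=(0,\dots,0,1)$, direct calculation gives $g^*(z)=(1-p)^{n-1}\eta/\alpha$ and $W(z)=(\alpha/\eta)^{n-1}$. Thus

$$\mathbb E_{\bar g}W^{1+s}\ge(1-p)^{n-1}(\eta/\alpha)^{1-(n-1)s}.$$

As $\eta\to0$, we have $\alpha\to p^{n-1}$, and the right-hand side diverges for every $s>1/(n-1)$. For $n\ge3$ this includes the second moment, although $V\le1/\alpha$ stays bounded. The variance of the CE solution can therefore exceed the best product-form variance by an arbitrarily large factor.

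### 4.3. Flow Lines and Other Models of Small Width

Consider the flow line studied by Homem-de-Mello (2007), with $S$ machines, $J$ jobs and independent nonnegative service times $Y_{sj}$. The completion times satisfy

$$C_{sj}=\max(C_{s-1,j},C_{s,j-1})+Y_{sj},\qquad C_{0j}=C_{s0}=0.$$

Thus $C_{SJ}$ is the length of a longest directed path in a grid.

**Proposition 2** *If the inputs are listed job by job, and by machine within each job, then $A=\{C_{SJ}\ge a\}$ has width at most $S$.*

**Proof.** Fix a cut. Every path from $(1,1)$ to $(S,J)$ leaves the prefix exactly once. It does so from the last prefix node on some machine, so there are at most $S$ possible exit nodes.

Among any $S+1$ points of $A$, two have longest paths with the same exit node. Take the prefix of the one with the larger completion time at that node, and the suffix of the other. The resulting point has a path of length at least $a$, so it lies in $A$. ■

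Given pilots with $g^*\le B\rho$, Algorithm 1 therefore attains expected relative error $\varepsilon$ at a cost polynomial in $S$, $J$, $B$, $\lambda$ and $1/\varepsilon$. The service times may all have different distributions, and no moment assumption is needed. Apart from the order of the inputs, the algorithm is told nothing about the grid.

The same argument bounds the width of an acyclic longest-path model, with activities in topological order, by the number of activities. It gives width one for the tail of a sum.

Finally, width one does not protect product forms in high dimension. Take an even number $n$ of fair bits, grouped in consecutive pairs, and let $A$ require a one in every pair. At each cut the sets $A_u$ are nested, so $w(A)=1$. Under $g^*$ the pairs are independent, and each has mutual information $\frac13\log(27/16)$. By (3), $V\ge(27/16)^{n/6}$, while the bound of Theorem 4 is polynomial in $n$ and $B$.

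## 5. Concluding Remarks

For a fixed number of independent inputs, the recombination number decides whether product-form importance sampling works for all input distributions. If it is bounded on a class of events, polylogarithmic sample sizes suffice. If it is not, the worst case is within a constant factor of crude Monte Carlo. This gives a distribution-free answer to the question of when cross entropy and variance minimization succeed together. Theorems 3 and 4 supply finite-sample bounds when suitable pilots and line integrals are available.

Several questions remain. We have not determined the optimal power of $\lambda$ in Theorem 1(d), or the optimal power of $\kappa$ between Theorems 2(a) and 3. It would also be useful to find conditions on the level sets of $\mathcal M$ under which the sampler (11) can supply its own pilots from one level to the next.
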